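\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sp}{\mathcal{S}}

\begin{document}

\title{Inference without a Mixing Rate for Models with Martingale Difference Scores and Infinite Dimensional Nuisance Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference on a finite dimensional coefficient when the regression function has a nuisance component in a bounded class. The loss is smooth and strongly convex, and the scores are conditionally centered with bounded conditional variance. We construct an estimator that has the same root-$n$ normal limit for all stationary beta mixing sequences, however slow the mixing, as for independent data. The class can be any Donsker (or just pregaussian) class for a known measure with respect to which the covariates have a bounded density. The projection of the regressors on the nuisance space need not be smooth. It must leave a nondegenerate residual, and it must not change when that space is closed in probability instead of in mean square. The latter holds for the usual additive models with design density bounded above and below. In Gaussian regression with a convex symmetric class it is also necessary, and the closure in probability gives the exact information bound over all beta mixing designs with a given marginal. Mixing cannot be replaced by ergodicity alone. The estimator is explicit, but it is not computationally practical.
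\end{abstract}

\section{Introduction}

Imagine that you record the daily number $Y_i$ of claims received by an insurer, together with covariates $X_i$ that are available each morning. You model the conditional mean of $Y_i$ as
\begin{equation}\label{eq:intro}
\exp\Big\{\theta^Th(X_i)+b_0+b_1X_i^{(1)}+\sum_{k=2}^Kf^{(k)}(X_i^{(k)})\Big\}.
\end{equation}
The functions $f^{(k)}$ are unknown, say monotone, and $h$ collects a few nonlinear terms and interactions. The hypothesis $\theta=0$ says that the model is additive, and linear in the first covariate. The covariates react to past claims and are persistent. You are willing to assume that the dependence dies out, but you cannot say how quickly. Can you still test the hypothesis, and what does your ignorance cost?

Sancetta (2016) studies such tests when the nuisance function lies in a ball of a reproducing kernel Hilbert space (RKHS). He projects the test functions off the nuisance space and controls the remainder by a uniform central limit theorem. This needs summable beta mixing coefficients. Yet, when the scores are martingale differences, the limit law shows no trace of the dependence. Either the mixing rate is a real price of the infinite dimensional nuisance parameter, or it only reflects the method.

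We settle this question for smooth strongly convex losses and conditionally centered scores with bounded conditional variance. The nuisance class is bounded, and satisfies a chaining condition in a known seminorm that dominates the $L_2$ norm of the covariates. This covers every bounded $\nu$-Donsker class when the covariates have a bounded density with respect to a known $\nu$. Within this framework we prove four results.

\begin{enumerate}
\item No mixing rate is needed. One estimator has the limit law of the infeasible projected score estimator for all stationary beta mixing sequences. The same holds for stationary ergodic sequences with conditional densities. We require nonsingular information, and that the projection of $h$ is the same whether the nuisance space is closed in $L_2$ or in probability (Theorem \ref{th:main}).
\item The last requirement is the only obstruction in Gaussian regression with a convex symmetric class. There, the information that can be guaranteed over all beta mixing designs with a given marginal is exactly the squared distance from $h$ to the closure in probability (Theorem \ref{th:bound}).
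\item Under ergodicity alone no rate of convergence can be guaranteed, even for a very small class (Theorem \ref{th:ergodic}).
\item If a scalar regressor of interest has conditional variance bounded below, given the past and the other covariates, then root-$n$ consistency needs neither mixing nor stationarity (Theorem \ref{th:free}).
\end{enumerate}

\subsection{Relation to the Literature}

The usual route to semiparametric inference is stochastic equicontinuity (Andrews, 1994). For dependent data it rests on results such as Arcones and Yu (1994) and Doukhan et al.\ (1995), which need summable mixing coefficients. Without summability, the central limit theorem can fail for a single bounded function (Doukhan et al., 1994). Accordingly, Chen and Shen (1998) and Sancetta (2016) assume polynomial rates. Recent work with general learners, such as Chen et al.\ (2023) and Yu et al.\ (2026), uses geometric bounds. Ziemann and Tu (2022) show that martingale difference noise reduces the role of mixing in least squares risk bounds. We are not aware of an efficiency result for general Donsker classes without a mixing rate, or of an information bound based on closure in probability.

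For independent data, the closest work is Hirshberg and Wager (2021). They obtain efficiency from weights that balance a Donsker class, with no smoothness condition on the Riesz representer. Gu (2026) gives recent results for partially linear models. Weights computed from the whole design are problematic under feedback, because future covariates carry information about current errors. Mikusheva and S{\o}lvsten (2023) and Lin, Ying et al.\ (2023) show how large the effect can be in linear models. Deshpande et al.\ (2018) use predictable weights to avoid it in finite dimension. Lin, Khamaru and Wainwright (2023) allow a nonparametric nuisance function when the assignment mechanism is known. Here, the dynamics of the covariates are unknown.

We borrow several devices from sequential prediction. Choosing an action so that a family of gamblers cannot get rich is defensive forecasting (Vovk et al., 2005). Trading the growth of a potential against a running cost is the drift plus penalty method (Neely, 2010). The multiplicative update is from Cesa-Bianchi et al.\ (2007), and our first step uses the function of Catoni (2012). Chaining appears in online regression in Rakhlin and Sridharan (2014) and Gaillard and Gerchinovitz (2015). Their bounds use sequential or uniform norm entropy, which is too large for monotone functions. Smoothed analysis avoids this by bounding the conditional densities (Haghtalab et al., 2021). We only bound the marginal ones.

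\subsection{Outline}

Section \ref{sec:problem} defines the problem, the estimator and the test. Section \ref{sec:asy} states the conditions and the results. Section \ref{sec:disc} discusses the conditions, and Section \ref{sec:further} lists limitations. Proofs are in the Appendix.

\section{The Inference Problem}\label{sec:problem}

The observations $Z_i=(Y_i,X_i)$ take values in a standard Borel space $\mathcal Y\times\mathcal X$. Let $\F_i$ be generated by the observations up to time $i$. Under stationarity, $P$ is the law of $Z_i$, $Pf=\int f\,dP$ and $|f|_2^2=Pf^2$. The sample mean of $f$ is $P_nf$. Given a loss $L(y,t)$, write $\partial^k\ell_\mu(z)$ for its $k^{th}$ derivative in $t$ at $t=\mu(x)$. The target is
\[
\mu_0=\theta_0^Th+g_0,\qquad \theta_0\in\Theta,\quad g_0\in\G .
\]
Here, $h:\mathcal X\to\mathbb R^R$ is a known bounded measurable function, $\Theta$ is a known compact set, and $\G$ is a known class of measurable functions bounded by $B$. Let $\bar B$ bound $|\theta^Th+g|$ over $\Theta\times\G$. Define
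\[
\varepsilon_i:=-\partial\ell_{\mu_0}(Z_i),\qquad H:=\partial^2\ell_{\mu_0}.
\]

\subsection{Motivation}

Let $\xi$ be the residual from projecting $h$ on the nuisance space. If $\hat g$ replaces $g_0$ in the projected score, the first order error is
\[
\sqrt nP_nH\xi(\hat g-g_0).
\]
For fixed $\hat g$ the summands have mean zero, but they are not martingale differences. Under slow mixing their average can vanish more slowly than any power of $n$. Hence, knowing $\xi$ and splitting the sample do not suffice to control this error.

We replace $\xi(X_i)$ by an instrument $w_i$ that depends on $X_i$ and the past. It is chosen to offset the imbalance that has actually accumulated in the sample. The bias then obeys an inequality that holds for every sequence of observations. Dependence enters only when we show that $w_i$ is close to $\xi(X_i)$ on average. That is a law of large numbers, and it needs no rate.

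\subsection{Additional Notation}

Let $\Sp$ be the linear span of $\G-\G$, and $\T$ its closure in $L_2(P)$. Let $\bar\T$ be the set of square integrable functions that are limits in $P$-probability of elements of $\Sp$. It is a closed subspace of $L_2(P)$ that contains $\T$. Denote by $\Pi_0$ and $\bar\Pi$ the projections on $\T$ and $\bar\T$ for the inner product $PHff'$. They act on vectors coordinatewise. With $v^{\otimes2}=vv^T$, set
\[
J:=PH(h-\Pi_0h)^{\otimes2},\quad \bar J:=PH(h-\bar\Pi h)^{\otimes2},\quad
\Sigma:=P(\partial\ell_{\mu_0})^2(h-\Pi_0h)^{\otimes2}.
\]

Fix a known seminorm $|\cdot|_*$ on $\Sp$. The size of $\G$ is measured by
\[
\gamma_m:=\inf\ \sup_{g\in\G}\sum_{l\ge m}2^{l/2}\min_{a\in\A_l}|g-a|_* ,
\]
where the infimum is over sets $\A_m\subseteq\A_{m+1}\subseteq\dots\subseteq\G$ with $\ln|\A_l|\le2^l$. This is the tail of Talagrand's chaining functional, and it is nonincreasing in $m$. Finally, $[t]_c:=\max\{-c,\min\{t,c\}\}$.

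\subsection{The Estimation Problem}\label{sec:est}

Suppose that $\gamma_m\to0$. For large $n$, define
\[
\gamma:=\gamma_{\lfloor(\log_2n)/3\rfloor}+n^{-1},\qquad q:=\lfloor\min\{\ln n,\gamma^{-1/5}\}\rfloor,
\]
\[
m:=\lfloor\log_2(\sqrt n/q^6)\rfloor,\qquad \bar m:=\lceil\log_2n\rceil .
\]
Then $q\to\infty$ and $q^4\gamma\to0$. Choose nested sets $\A_l\subseteq\G$ with $\ln|\A_l|\le2^l$ such that
\begin{equation}\label{eq:nets}
\sup_{g\in\G}\sum_{l=m}^{\bar m}2^{l/2}|g-a_l(g)|_*\le\gamma,
\end{equation}
where $a_l(g)$ is a nearest point to $g$ in $\A_l$. These choices depend only on $n$, $\G$ and $|\cdot|_*$. We suppose that $q$ divides $n$. Otherwise, drop fewer than $q$ final observations, which affects none of the limits.

\paragraph{Step 1: a sequential fit.}
Let $\Theta_n\subseteq\Theta$ be an $n^{-1/2}$-net with $O(n^{R/2})$ points. Let $\pi_0$ be uniform on $\mathcal C:=\{\theta^Th+a:\theta\in\Theta_n,\ a\in\A_m\}$. For $i=1,\dots,n$, set
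\[
\hat\mu_i:=\sum_{\mu\in\mathcal C}\pi_{i-1}(\mu)\mu(X_i),\qquad
r_i:=-\partial_tL(Y_i,\hat\mu_i),\qquad H_i:=\partial_t^2L(Y_i,\hat\mu_i).
\]
With $e_i(\mu):=\mu(X_i)-\hat\mu_i$, update $\pi_i(\mu)\propto\pi_{i-1}(\mu)F_i(\mu)$, where
\[
F_i(\mu):=\Big(1+\frac{r_ie_i(\mu)}q+\frac{r_i^2e_i^2(\mu)}{2q^2}\Big)\exp\{-q^{-3/2}e_i^2(\mu)\}.
\]

\paragraph{Step 2: the instrument.}
Form a finite list of functions $f$, each with a toll $d_f$ and an initial capital $V_0(f)$.
\begin{enumerate}
\item[(a)] The zero function has toll $0$ and capital $1$.
\item[(b)] For each $(a,a')\in\A_m^2$, include $(a-a')/(4Bq)$ and $(2^m/n)^{1/2}(a-a')$. These have level $m$ and toll $0$.
\item[(c)] For $m<l\le\bar m$ and each $(a,a')\in\A_l^2$ with $|a-a'|_*>0$, include $(2^l/n)^{1/2}(a-a')/|a-a'|_*$. This has level $l$ and toll $q^32^l/n$.
\end{enumerate}
An entry of level $l$ has initial capital $\exp\{-2^{l+2}\}$. Let $\tilde f:=[f]_{1/(2q)}$ and $\lambda:=n/(q2^m)$. Divide the sample into consecutive blocks $I_1,\dots,I_{n/q}$ of length $q$.

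The recursion takes as input a real valued target function $h^\circ$. At the start of block $b$, define probabilities $p_b(f)\propto V_{b-1}(f)e^{-d_f}$ and the function $\tilde v_b:=\sum_fp_b(f)\tilde f$. Then set
\begin{align*}
w_i&:=\big[h^\circ(X_i)-\lambda\tilde v_b(X_i)\big]_q,\qquad i\in I_b,\\
V_b(f)&:=V_{b-1}(f)\,e^{-d_f}\Big(1+\frac1q\sum_{i\in I_b}H_iw_i\tilde f(X_i)\Big).
\end{align*}
Run the recursion once with each coordinate of $h$ as the target, and stack the outputs into $w_i\in\mathbb R^R$. Note that $w_i$ is a function of $X_i$ and of the past.

\paragraph{Step 3: the estimator.}
Let $(\check\theta,\check g)$ minimize $\sum_i(\hat\mu_i-\theta^Th(X_i)-a(X_i))^2$ over $(\theta,a)\in\Theta_n\times\A_m$. Define
\[
J_n:=\frac1n\sum_{i=1}^nH_iw_ih(X_i)^T,\qquad
\hat\theta_n:=J_n^{-1}\frac1n\sum_{i=1}^nw_i\big\{r_i+H_i(\hat\mu_i-\check g(X_i))\big\}.
\]
If $J_n$ is singular, set $\hat\theta_n:=\check\theta$.

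\subsection{The Testing Problem}

To test the restriction $\mu_0\in\G$ in the directions $h$, take $0\in\Theta$ and test $\theta_0=0$ with
\[
\hat S_n:=n(J_n\hat\theta_n)^T\Sigma_n^{-1}(J_n\hat\theta_n),\qquad
\Sigma_n:=\frac1n\sum_{i=1}^nr_i^2w_iw_i^T .
\]

\section{Asymptotic Analysis}\label{sec:asy}

\subsection{Conditions}

\begin{condition}\label{c:class}
$\gamma_m\to0$ as $m\to\infty$. There is a constant $M$, possibly unknown, such that $\E f^2(X_i)\le M^2|f|_*^2$ for all $f\in\G-\G$ and all $i$.
\end{condition}

\begin{condition}\label{c:loss}
For $|t|\le\bar B$, the loss is three times continuously differentiable in $t$, $\partial_t^3L$ is bounded, and $0<c_0\le\partial_t^2L\le1$. Moreover, $\E[\varepsilon_i|\F_{i-1},X_i]=0$ and $\E[\varepsilon_i^2|\F_{i-1},X_i]\le\sigma^2<\infty$.
\end{condition}

The upper bound of one on $\partial_t^2L$ only fixes the scale of the loss. To measure dependence, define
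\[
\bar\beta(k):=\E\sup_A\Big|\frac1k\sum_{i=1}^k\Pr(Z_i\in A|\F_0)-P(A)\Big|,
\]
where the supremum is over measurable sets.

\begin{condition}\label{c:dep}
The sequence $(Z_i)_{i\in\mathbb Z}$ is stationary and ergodic, and $\bar\beta(k)\to0$.
\end{condition}

\begin{condition}\label{c:proj}
$\bar\Pi h=\Pi_0h$.
\end{condition}

\begin{proposition}\label{pr:cond}
\begin{enumerate}
\item Let $\nu$ be a known probability measure, and let each $X_i$ have a $\nu$-density bounded by $M^2$. If $\G$ is $\nu$-pregaussian, and in particular if it is $\nu$-Donsker, Condition \ref{c:class} holds with the $L_2(\nu)$ norm. For any seminorm, $\gamma_m\to0$ if the covering numbers satisfy $\int_0^1\sqrt{\ln N(\epsilon,\G,|\cdot|_*)}\,d\epsilon<\infty$.
\item Condition \ref{c:dep} holds for every stationary beta mixing sequence. It also holds for a stationary ergodic sequence if, for some $k_0\ge1$, the law of $Z_{k_0}$ given $\F_0$ has a.s.\ a density with respect to a fixed sigma-finite measure.
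\item Condition \ref{c:proj} holds for every $h$ if $\T$ consists of all square integrable functions of a given statistic of $X$. It also holds in the following additive case. The law of $X$ has a density bounded away from zero and infinity with respect to a product probability measure $\nu_1\otimes\dots\otimes\nu_K$, and $\T=\T_1+\dots+\T_K$, where each $\T_k$ is either $L_2(\nu_k)$ or a finite dimensional subspace of it containing the constants.
\end{enumerate}
\end{proposition}

\subsection{Inference without a Mixing Rate}

\begin{theorem}\label{th:main}
Suppose that Conditions \ref{c:class}--\ref{c:proj} hold and that $J$ is nonsingular. Then,
\begin{equation}\label{eq:main}
\sqrt n(\hat\theta_n-\theta_0)=J^{-1}\frac1{\sqrt n}\sum_{i=1}^n(h-\Pi_0h)(X_i)\,\varepsilon_i+o_p(1),
\end{equation}
and this converges in distribution to $N(0,J^{-1}\Sigma J^{-1})$. Moreover, $J_n\to J$ and $\Sigma_n\to\Sigma$ in probability. If $\theta_0=0$ and $\Sigma$ is nonsingular, $\hat S_n\to\chi^2_R$ in distribution.
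\end{theorem}

The limit depends on the sequence only through $P$. Suppose that $L$ is proportional to the negative conditional log-likelihood and that $\T$ is the nuisance tangent space at $g_0$. Then the covariance is the semiparametric bound for independent observations from $P$. The expansion (\ref{eq:main}) persists under contiguous alternatives. Hence the test has the local power of the score test that knows both $g_0$ and $\Pi_0h$.

\subsubsection{Examples}

\begin{example}
In (\ref{eq:intro}), let $X_i$ have a density bounded away from zero and infinity on $[0,1]^K$. Let the coefficients and the monotone functions have known bounds, and let the conditional variance of $Y_i$ be bounded. The $L_2$ entropy of $\G$ is $O(1/\epsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Conditions \ref{c:class}, \ref{c:loss} and \ref{c:proj} hold for a multiple of the loss $e^t-yt$. For $h(x)=((x^{(1)})^2,x^{(1)}x^{(2)})^T$, $J$ is nonsingular. Theorem \ref{th:main} then applies to any stationary beta mixing sequence. It also applies to any stationary ergodic sequence in which $X_i$ has a density given the past, whether or not it has long memory.
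\end{example}

\begin{example}
Let $\G$ be an additive RKHS ball under Condition 1 in Sancetta (2016), with exponent $\eta>1$. By his Lemma 2, the uniform norm entropy is $O(\epsilon^{-2/(2\eta-1)})$. Condition \ref{c:class} holds with the uniform norm, for every law of the covariates. Under Conditions \ref{c:loss} and \ref{c:proj}, with $J$ nonsingular, no mixing rate is needed.
\end{example}

\begin{example}\label{ex:fail}
Let $X$ be uniform on $[0,1]$, $h=1$ and $L(y,t)=(y-t)^2/2$. Let $\G$ be the 1-Lipschitz functions with zero integral, so that $\theta_0=\int\mu_0$. Then $J=1$. An element of $\Sp$ can equal one outside an arbitrarily short interval. Hence $\bar J=0$, and Condition \ref{c:proj} fails.
\end{example}

\subsection{The Information Bound}

In Example \ref{ex:fail}, a slowly mixing sequence can avoid a short interval for a very long time. The sample then says too little about the integral over that interval. The next result shows that the gap between $J$ and $\bar J$ measures this effect exactly.

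Consider the square error loss $(y-t)^2/2$ and the model
\begin{equation}\label{eq:gauss}
Y_i=\theta h(X_i)+g(X_i)+\varepsilon_i,\qquad\theta\in\Theta=[-1,1],\quad g\in\G,
\end{equation}
with i.i.d.\ standard normal errors that are independent of the covariates. Given the law of the covariate sequence, say that an estimator $T_n$ \emph{attains} $s^2\in(0,\infty)$ if $\sqrt n(T_n-\theta_n)\to N(0,s^2)$ in distribution under every sequence $(\theta_n,g_n)\in\Theta\times\G$.

\begin{theorem}\label{th:bound}
In (\ref{eq:gauss}), let $\G$ be convex and symmetric. Fix a marginal law $P_X$ of the covariates for which Condition \ref{c:class} holds.
\begin{enumerate}
\item If $\bar J>0$, one estimator attains $1/\bar J$ for all stationary beta mixing covariate sequences with marginal $P_X$. It may depend on $P_X$. Under Condition \ref{c:proj}, we can take it to be $\hat\theta_n$.
\item There is a stationary beta mixing Markov chain with marginal $P_X$ for which no estimator attains any $s^2<1/\bar J$. Here, $1/0=\infty$.
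\end{enumerate}
In particular, if $J>0$, the variance $1/J$ is attainable for all such covariate sequences if and only if Condition \ref{c:proj} holds.
\end{theorem}

\subsection{Removing the Dependence Condition}

The leading term in (\ref{eq:main}) is asymptotically normal under ergodicity alone. Nevertheless, the requirement $\bar\beta(k)\to0$ cannot be deleted.

\begin{theorem}\label{th:ergodic}
Let $c_n>0$ tend to zero. There is a model (\ref{eq:gauss}), with a stationary ergodic Markov chain as covariate sequence, in which $J=1$, Conditions \ref{c:class}, \ref{c:loss} and \ref{c:proj} hold, and the following is true. For every estimator $T_n$, there is a fixed $(\theta,g)\in\Theta\times\G$ under which
\[
\liminf_{n\to\infty}\Pr(|T_n-\theta|\le c_n)=0 .
\]
The class $\G$ has uniform norm entropy $O(\ln^2(1/\epsilon))$.
\end{theorem}

In that example, the regressor of interest is collinear with the nuisance space for long periods. If this is ruled out directly, the root-$n$ rate survives arbitrary dependence.

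\begin{theorem}\label{th:free}
Let $X_i=(D_i,U_i)$ and $h(X_i)=D_i\in\mathbb R$, and let the functions in $\G$ depend on $U_i$ only. Fix $M$, $\sigma$ and $\kappa>0$. Let $\mathcal P$ be the set of all laws of the observations, stationary or not, that satisfy Conditions \ref{c:class} and \ref{c:loss} and ${\rm Var}(D_i|\F_{i-1},U_i)\ge\kappa$. Then,
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}\Pr(\sqrt n|\hat\theta_n-\theta_0|>t)=0 .
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

\subsection{Remarks on Conditions}

Condition \ref{c:class} involves no brackets, and allows pregaussian classes that are not Donsker. The reason is that Lemma \ref{l:path} bounds the imbalance of each listed function in terms of its own sum of squares. We only need these sums along the chain of the true $g_0$, and the marginal laws determine their means. For a H\"older ball of smoothness $s$ on $[0,1]^d$, the condition holds when $s>d/2$. Below this threshold, closely related functionals cannot be estimated at the root-$n$ rate without smoothness of the projection, even from independent data (Robins et al., 2009). We do not claim that Condition \ref{c:class} is necessary for each class.

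Condition \ref{c:loss} covers the square error, logistic and Poisson losses. For these it requires a correct conditional mean, but not a correct likelihood. Feedback from past responses to future covariates is allowed. The centering is stronger than the uncorrelated scores assumed by Sancetta (2016), and it is what makes $\sum_iw_i\varepsilon_i$ a martingale.

Condition \ref{c:dep} is used once, in Lemma \ref{l:inst}. The block length $q$ grows at a speed set by $\G$ alone. Any speed will do, because $\bar\beta(q)$ is only multiplied by constants.

\subsection{Remarks on the Instrument}

A function that has been positively correlated with the past instruments gains capital. It is then subtracted from the target in the following blocks. Fine levels need large bets, so their functions must be truncated. Truncation moves $\tilde v_b$ out of the nuisance space, which could cost information. The tolls pay for this. They are the reason why no lattice or additive structure is needed on $\G$.

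\section{Further Remarks}\label{sec:further}

There are three main limitations. First, the lists in Section \ref{sec:est} can have exponential size, so the results show what is statistically possible and do not give a practical algorithm. Second, the seminorm must be known. We do not cover, for example, a VC class under a completely unknown covariate law, which Arcones and Yu (1994) allow under a mixing rate. Third, Theorem \ref{th:main} concerns a fixed process and gives no speed for the normal approximation. We do not know whether strong mixing without a rate can replace Condition \ref{c:dep}.

\appendix
\section{Appendix: Proofs}

Conditions \ref{c:class} and \ref{c:loss} are assumed in all the lemmas. We allow any target $h^\circ$ in Step 2 such that
\[
N_n:=1+P_n(h^\circ)^2
\]
has bounded expectation. The symbol $\lesssim$ hides constants that depend only on this bound and on $L,h,\Theta,B,M,\sigma$. Inequalities hold for $n$ above a threshold that depends only on these quantities and on $(\gamma_m)$. Sums over $i$ run from $1$ to $n$ unless stated otherwise, and $b$ denotes the block containing $i$.

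\subsection{The Sequential Fit}

Let $\delta_i:=\mu_0(X_i)-\hat\mu_i$. Let $\theta^*\in\Theta_n$ be closest to $\theta_0$, and $\mu^*:=\theta^{*T}h+a_m(g_0)$. Define $\varrho_n:=q2^m+n\gamma^22^{-m}$. By the choice of $m$ and $q$,
\begin{equation}\label{eq:rho}
q\varrho_n\lesssim\sqrt n(q^{-4}+q^7\gamma^2)=o(\sqrt n).
\end{equation}

\begin{lemma}\label{l:pilot}
$\E\sum_i\delta_i^2+\E\sum_i(\mu^*-\mu_0)^2(X_i)\lesssim\varrho_n$.
\end{lemma}

\begin{proof}
Let $u_i:=(\mu^*-\mu_0)(X_i)$. By (\ref{eq:nets}) and Condition \ref{c:class}, $\E\sum_iu_i^2\lesssim1+n\gamma^22^{-m}$.

Write $\E_i$ for expectation given $(\F_{i-1},X_i)$. By the mean value theorem, $r_i=\varepsilon_i+\bar H_i\delta_i$ with $\bar H_i\in[c_0,1]$. Hence $\E_ir_i^2\lesssim1$. We have $1+y+y^2/2\ge1/2$ for all $y$, and $e^{-x}\le1-x/2$ on $[0,1]$. Therefore, with $e_i=e_i(\mu)$,
\[
\E_iF_i(\mu)\le1+\frac{e_i\E_ir_i}q+\frac{e_i^2\E_ir_i^2}{2q^2}-\frac{e_i^2}{4q^{3/2}}\le1+\frac{e_i\E_ir_i}q .
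\]
Since $\sum_\mu\pi_{i-1}(\mu)e_i(\mu)=0$, the process $W_i:=|\mathcal C|^{-1}\sum_\mu\prod_{j\le i}F_j(\mu)$ is a positive supermartingale that starts at one. Thus $\E\ln W_n\le0$, and
\[
\E\sum_i\ln F_i(\mu^*)\le\ln|\mathcal C|\lesssim2^m .
\]
The inequality $(1+y+y^2/2)(1-y+y^2/2)\ge1$ gives $\ln(1+y+y^2/2)\ge y-y^2/2$. Also, $e_i(\mu^*)=\delta_i+u_i$. Hence, for constants $C,C'$ and large $q$,
\[
q\,\E_i\ln F_i(\mu^*)\ge c_0\delta_i^2-|\delta_iu_i|-Cq^{-1/2}(\delta_i^2+u_i^2)\ge\frac{c_0}4\delta_i^2-C'u_i^2 .
\]
Sum over $i$ and take expectations.
\end{proof}

\subsection{Balance for Arbitrary Sequences}

Consider one run of Step 2, so that $w_i$ is scalar. Define $\phi(y):=\max_{|w|\le q}(wy-w^2/2)$. The maximum is attained at $[y]_q$. The function $\phi$ is nonnegative and $q$-Lipschitz, and
\begin{equation}\label{eq:huber}
\phi(y)\ge\tfrac12\min\{y^2,K^2\}\qquad\text{for }0<K\le q .
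\end{equation}
Let $\bar d_b:=\sum_fp_b(f)d_f$ and
\[
\Gamma_i:=H_i\phi\big(h^\circ(X_i)-\lambda\tilde v_b(X_i)\big)+\lambda\bar d_b\ge0 .
\]
For any function $f$ on $\mathcal X$, define the imbalance $Q_nf:=\sum_iH_iw_if(X_i)$.

\begin{lemma}\label{l:path}
For every sequence of observations,
\begin{gather}
\sum_iH_i\big(w_ih^\circ(X_i)-w_i^2/2\big)\ge\sum_i\Gamma_i-n2^{-m},\label{eq:gain}\\
\sum_iw_i^2\lesssim nN_n.\label{eq:size}
\end{gather}
Moreover, each entry $f$ of level $l$ satisfies
\begin{equation}\label{eq:bal}
|Q_nf|\lesssim q^2\sum_if^2(X_i)+nd_f+q2^lN_n .
\end{equation}
\end{lemma}

\begin{proof}
All capitals are positive because $|H_iw_i\tilde f|\le1/2$. Let $V_b:=\sum_fV_b(f)$. There are at most $2\exp\{2^{l+1}\}$ entries of level $l$, so $V_0\le2$. Entry (a) gives $V_b\ge1$ for all $b$. By the update rule,
\[
\frac{V_b}{V_{b-1}}=\Big(\sum_fp_b(f)e^{d_f}\Big)^{-1}\Big(1+\frac1q\sum_{i\in I_b}H_iw_i\tilde v_b(X_i)\Big).
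\]
Jensen's inequality and $\ln(1+x)\le x$ give
\[
\lambda q\ln(V_b/V_{b-1})\le\sum_{i\in I_b}\big\{\lambda H_iw_i\tilde v_b(X_i)-\lambda\bar d_b\big\}.
\]
By the definition of $w_i$, the $i^{th}$ summand equals $H_i(w_ih^\circ(X_i)-w_i^2/2)-\Gamma_i$. Sum over the blocks and use $\lambda q=n2^{-m}$ to obtain
\[
n2^{-m}\ln(V_{n/q}/V_0)+\sum_i\Gamma_i\le\sum_iH_i\big(w_ih^\circ(X_i)-w_i^2/2\big)\le nN_n/2 .
\]
The logarithm is at least $-\ln2$, which proves (\ref{eq:gain}). In turn, (\ref{eq:gain}) implies $(c_0/2)\sum_iw_i^2\le\sum_i|w_ih^\circ(X_i)|+n$, and (\ref{eq:size}) follows by the Cauchy-Schwarz inequality.

The same display shows that $\ln V_{n/q}\lesssim2^mN_n$. Fix $f$ of level $l$ and put $y_i:=H_iw_i\tilde f(X_i)$. By concavity of the logarithm, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
\ln V_{n/q}\ge\ln V_{n/q}(f)\ge-2^{l+2}-\frac{nd_f}q+\frac1q\sum_i(y_i-y_i^2).
\]
The truncation satisfies
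\begin{equation}\label{eq:trunc}
|f-\tilde f|\le2qf^2 .
\end{equation}
Hence $y_i-y_i^2\ge H_iw_if(X_i)-3q^2f^2(X_i)$. This bounds $Q_nf$ from above as in (\ref{eq:bal}). The list also contains $-f$, with the same level and toll.
\end{proof}

\begin{lemma}\label{l:chain}
Simultaneously for all $a,a'\in\A_m$,
\begin{align}
|Q_n(a-a')|&\lesssim q\sum_i(a-a')^2(X_i)+q^22^mN_n,\label{eq:local}\\
|Q_n(a-a')|&\lesssim q^2(n2^m)^{1/2}N_n.\label{eq:global}
\end{align}
For each nonrandom $g\in\G$,
\begin{equation}\label{eq:fine}
\E|Q_n(g-a_m(g))|\lesssim q^3\gamma\sqrt n=o(\sqrt n).
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds are (\ref{eq:bal}) for the two entries in (b). For the third, let $f_l:=a_l(g)-a_{l-1}(g)$, $m<l\le\bar m$. If $|f_l|_*=0$, then $f_l(X_i)=0$ a.s. Otherwise, a multiple of $f_l$ is an entry in (c), and the sum of squares of that entry has mean at most $M^22^l$. By (\ref{eq:bal}),
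\[
\E|Q_nf_l|\lesssim q^3\sqrt n\,2^{l/2}|f_l|_* .
\]
By (\ref{eq:nets}), $\sum_l2^{l/2}|f_l|_*\le3\gamma$. Finally, since $|H_iw_i|\le q$,
\[
\E|Q_n(g-a_{\bar m}(g))|\le nqM\gamma2^{-\bar m/2}\le qM\gamma\sqrt n.\qedhere
\]
\end{proof}

We now return to the vector $w_i$, and apply the above bounds to each coordinate.

\begin{lemma}\label{l:expand}
Take any sequence of laws and parameters that satisfy Conditions \ref{c:class} and \ref{c:loss} with common constants. Suppose that $J_n$ is invertible with probability going to one and $J_n^{-1}=O_p(1)$. Then,
\[
\sqrt nJ_n(\hat\theta_n-\theta_0)=n^{-1/2}\sum_iw_i\varepsilon_i+o_p(1).
\]
\end{lemma}

\begin{proof}
By Taylor's theorem, $|r_i-\varepsilon_i-H_i\delta_i|\lesssim\delta_i^2$. Let $u:=\check g-a_m(g_0)$. When $J_n$ is invertible,
\[
nJ_n(\hat\theta_n-\theta_0)=\sum_iw_i\varepsilon_i+Q_n(g_0-a_m(g_0))-Q_nu+O\Big(q\sum_i\delta_i^2\Big).
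\]
The second term is $o_p(\sqrt n)$ by (\ref{eq:fine}). So is the last, by Lemma \ref{l:pilot} and (\ref{eq:rho}). It remains to bound $Q_nu$.

Let $\check\mu:=\check\theta^Th+\check g$. By its minimizing property and Lemma \ref{l:pilot},
\[
\sum_i(\check\mu-\mu^*)^2(X_i)\le4\sum_i(\mu^*(X_i)-\hat\mu_i)^2=O_p(\varrho_n).
\]
By (\ref{eq:size}), the Cauchy-Schwarz inequality and (\ref{eq:global}),
\[
nJ_n(\check\theta-\theta^*)=Q_n(\check\mu-\mu^*)-Q_nu=O_p\big((n\varrho_n)^{1/2}+q^2(n2^m)^{1/2}\big).
\]
Thus $n|\check\theta-\theta^*|^2=O_p(\varrho_n+q^42^m)$. Since $u=\check\mu-\mu^*-(\check\theta-\theta^*)^Th$ and $h$ is bounded, $\sum_iu^2(X_i)$ has the same order. Now (\ref{eq:local}) gives
\[
Q_nu=O_p(q\varrho_n+q^52^m)=o_p(\sqrt n).\qedhere
\]
\end{proof}

\subsection{Convergence of the Instrument}

In this subsection, the sequence is stationary, $h^\circ\in L_2(P)$ is fixed and scalar, and $\xi:=h^\circ-\bar\Pi h^\circ$. The next lemma is where the closure in probability arises.

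\begin{lemma}\label{l:closure}
Let $\iota_K:=\inf_{v\in\Sp}PH\min\{(h^\circ-v)^2,K^2\}$. Then $\lim_{K\to\infty}\iota_K\ge PH\xi^2$.
\end{lemma}

\begin{proof}
The sequence $\iota_K$ is nondecreasing and bounded by $P(h^\circ)^2$. For each integer $K$, choose $v_K\in\Sp$ within $1/K$ of the infimum. Let $y_K:=h^\circ-v_K$ and $\bar y_K:=y_K1\{|y_K|\le K\}$. Since $H\ge c_0$, we have $P(y_K\ne\bar y_K)\lesssim K^{-2}$, and $(\bar y_K)$ is bounded in $L_2(P)$.

A subsequence of $(\bar y_K)$ converges weakly to some $y$, and $PHy^2\le\lim_K\iota_K$. By Mazur's lemma, convex combinations of its tails converge to $y$ in $L_2(P)$. As $\sum_KK^{-2}<\infty$, the same combinations of the $y_K$ converge to $y$ in probability. Hence $h^\circ-y\in\bar\T$, so $PHy^2\ge PH\xi^2$.
\end{proof}

\begin{lemma}\label{l:inst}
Suppose Condition \ref{c:dep} and $\bar\Pi h^\circ\in\T$. Then $n^{-1}\E\sum_i(w_i-\xi(X_i))^2\to0$.
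\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:gamma}
\liminf_n\frac1n\E\sum_i\Gamma_i\ge\frac12PH\xi^2 .
\end{equation}
Let $v_b:=\sum_fp_b(f)f$, which belongs to $\Sp$, and let
\[
E_b:=\{x:q|\tilde v_b(x)-v_b(x)|>\bar d_b\}.
\]
For large $n$, the entries in (a) and (b) are not altered by truncation. An entry in (c) satisfies $Pf^2\le M^2d_f/q^3$. By (\ref{eq:trunc}), $P|\tilde v_b-v_b|\le2M^2\bar d_b/q^2$. Markov's inequality gives $P(E_b)\le2M^2/q$, for every value of the past.

Fix $K$, and take $n$ so large that $q\ge K$. Define
\[
\psi_b(z):=\tfrac12H(z)\min\{(h^\circ-\lambda v_b)^2(x),K^2\}\,1\{x\notin E_b\}.
\]
If $X_i\notin E_b$, the Lipschitz property of $\phi$ and $H_i\le1$ give $\Gamma_i\ge H_i\phi((h^\circ-\lambda v_b)(X_i))$. Moreover, $|H_i-H(Z_i)|\lesssim|\delta_i|$. By (\ref{eq:huber}), there is a constant $C$ such that, for all $i$,
\[
\Gamma_i\ge\psi_b(Z_i)-CK^2|\delta_i| .
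\]
The function $\psi_b$ is determined by $\F_{(b-1)q}$ and takes values in $[0,K^2]$. Stationarity and the definition of $\bar\beta$ give
\[
\E\frac1q\sum_{i\in I_b}\psi_b(Z_i)\ge\E P\psi_b-K^2\bar\beta(q)\ge\frac{\iota_K}2-\frac{K^2M^2}q-K^2\bar\beta(q).
\]
By Lemma \ref{l:pilot}, $n^{-1}\E\sum_i|\delta_i|\to0$. Let $n\to\infty$ and then $K\to\infty$. Lemma \ref{l:closure} yields (\ref{eq:gamma}).

Next, (\ref{eq:global}) and (\ref{eq:fine}) imply $n^{-1}\E|Q_nv|\to0$ for each $v\in\G-\G$, hence for each $v\in\Sp$. By (\ref{eq:size}), $n^{-1}\E|Q_nv|\lesssim|v|_2$. The convergence therefore extends to $\T$, and in particular to $v=\bar\Pi h^\circ$. Subtracting this term in (\ref{eq:gain}) and using (\ref{eq:gamma}),
\[
\liminf_n\frac1n\E\sum_iH_i\big(2w_i\xi(X_i)-w_i^2\big)\ge PH\xi^2 .
\]
For any $K$, $\E|H_i-H(Z_i)|\xi^2(X_i)\lesssim K^2\E|\delta_i|+P\xi^21\{|\xi|>K\}$. Hence $n^{-1}\E\sum_iH_i\xi^2(X_i)\to PH\xi^2$. Together with the last display, this gives
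\[
\limsup_n\frac1n\E\sum_iH_i(w_i-\xi(X_i))^2\le0 .
\]
The result follows because $H_i\ge c_0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Let $\xi:=h-\Pi_0h$. By Condition \ref{c:proj}, Lemma \ref{l:inst} applies to each coordinate of $h$, so
\begin{equation}\label{eq:w}
n^{-1}\E\sum_i|w_i-\xi(X_i)|^2\to0 .
\end{equation}
With Lemma \ref{l:pilot} and the ergodic theorem, this gives $J_n\to PH\xi h^T=J$ in probability. Hence Lemma \ref{l:expand} applies.

The terms $(w_i-\xi(X_i))\varepsilon_i$ are martingale differences. By Condition \ref{c:loss} and (\ref{eq:w}), their sum has second moment $o(n)$. The terms $\xi(X_i)\varepsilon_i$ are stationary ergodic martingale differences with covariance $\Sigma$. They satisfy the central limit theorem (Billingsley, 1961). This proves (\ref{eq:main}) and the normal limit.

Since $|r_i-\varepsilon_i|\le|\delta_i|$,
\[
\frac1n\E\sum_i|w_ir_i-\xi(X_i)\varepsilon_i|^2\lesssim\frac1n\E\sum_i|w_i-\xi(X_i)|^2+\frac{q^2\varrho_n}n\to0 .
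\]
The ergodic theorem gives $\Sigma_n\to\Sigma$ in probability. The limit of $\hat S_n$ follows.\qed

\subsection{Proof of Theorem \ref{th:bound}}

\emph{Point 1.} Let $\xi:=h-\bar\Pi h$. Run Step 2 with the target $h^\circ=\xi$, or with $h^\circ=h$ if Condition \ref{c:proj} holds. Leave Steps 1 and 3 unchanged. In both cases $\bar\Pi h^\circ\in\T$ and $h^\circ-\bar\Pi h^\circ=\xi$.

Here $H_i=1$, so $w_i$ and $J_n$ depend on the covariates only. Apply Lemma \ref{l:inst} at $(\theta,g)=(0,0)$, where $(Z_i)$ is beta mixing. It shows that (\ref{eq:w}) holds and that $J_n\to\bar J$, whatever the parameters. By Lemma \ref{l:expand}, along any sequence $(\theta_n,g_n)$, the normalized error is
\[
\bar J^{-1}n^{-1/2}\sum_i\xi(X_i)\varepsilon_i+o_p(1).
\]
This converges in distribution to $N(0,1/\bar J)$.

\emph{Point 2.} Choose $v_k\in\Sp$ such that $B_k:=\{|v_k-\bar\Pi h|>1/k\}$ has $P_X(B_k)\le2^{-k}$. As $\G$ is convex and symmetric, there are increasing integers $n_k$ with $v_k/\sqrt{n_k}\in\G$. Define $\alpha(x):=\min\{1/n_k:x\in B_k\}$. Set $\alpha(x):=1$ if $x$ lies in no $B_k$, or in infinitely many. The latter points form a null set.

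We use a chain with holding times, of the kind in Doukhan et al.\ (1994). From $x$, it stays at $x$ with probability $1-\alpha(x)$. Otherwise it jumps to an independent draw from $\alpha\,dP_X/P_X\alpha$. The law $P_X$ is invariant, and we use the stationary version. The chain regenerates at each jump, a jump eventually occurs from every state, and consecutive jumps have positive probability. It is therefore positive Harris recurrent and aperiodic, hence beta mixing (e.g., Bradley, 2005, Section 3).

The probability that $X_1,\dots,X_{n_k}$ visit $B_k$ is at most
\[
P_X(B_k)+n_kP_X(\alpha1_{B_k})\le2^{1-k}.
\]
By the ergodic theorem, $P_{n_k}(h-v_k)^2\to\bar J$ in probability.

At $n=n_k$, compare the parameters $(0,0)$ and $(1/\sqrt n,-v_k/\sqrt n)$. Given the covariates, the responses are Gaussian vectors with identity covariance. The squared distance between their means is $P_n(h-v_k)^2$. Hence the total variation distance between the two laws tends to $2\Phi(\bar J^{1/2}/2)-1$, where $\Phi$ is the standard normal distribution function. If $T_n$ attains $s^2$, the difference between the two probabilities of $\{\sqrt nT_n>1/2\}$ tends to $2\Phi(1/(2s))-1$. Therefore $1/s^2\le\bar J$.

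The last statement follows from the identity $J-\bar J=|\bar\Pi h-\Pi_0h|_2^2$.\qed

\subsection{Proof of Theorem \ref{th:ergodic}}

Choose increasing integers $n_k$ with $c_{n_k}\le4^{-k}$. Let $(D_i)$ be i.i.d.\ symmetric signs. For $k\ge1$, let $(\zeta_i^{(k)})$ be a stationary Markov chain on $\{-1,1\}$ that switches state with probability $1/(3kn_k)$. Take all these sequences to be independent. Define
\[
U_i^{(k)}:=D_i\zeta_i^{(k)},\qquad X_i:=(D_i,U_i^{(1)},U_i^{(2)},\dots),\qquad h(X_i):=D_i .
\]
Let $\G$ consist of the functions $\sum_kb_ku^{(k)}$ with $|b_k|\le2^{-k}$.

Discretizing the first $O(\ln(1/\epsilon))$ coefficients gives the stated entropy bound. Hence Condition \ref{c:class} holds with the uniform norm, and Condition \ref{c:loss} is immediate. The sequence $(X_i)$ is Markov. It is ergodic, jointly with the errors, because a countable product of processes that are mixing in the sense of ergodic theory is mixing in that sense.

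The coordinates of a single $X_i$ are independent symmetric signs. Thus $\Pi_0h=0$ and $J=1$. For linear combinations $v$ of independent symmetric signs, $Pv^4\le3(Pv^2)^2$. By the Paley-Zygmund inequality, such combinations converge in $L_2$ whenever they converge in probability. Hence $\bar\T=\T$.

Give $\theta,b_1,b_2,\dots$ independent uniform priors on their ranges, and take $n=n_k$. With probability at least $1-1/k$, the variables $\zeta_1^{(k)},\dots,\zeta_n^{(k)}$ have a common value $\zeta$. On this event, the responses depend on $(\theta,b_k)$ only through $S:=\theta+\zeta b_k$. Condition on $S$, the covariates, the errors and $(b_j)_{j\ne k}$. Then $T_n$ is fixed. If $|S|\le1-2^{-k}$, $\theta$ is uniform on an interval of length $2^{1-k}$. Also, $\Pr(|S|>1-2^{-k})\le2^{1-k}$. Consequently, the prior mean of $\Pr(|T_{n_k}-\theta|\le c_{n_k})$ is at most
\[
1/k+2^{1-k}+2^{-k}\to0 .
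\]
By Fatou's lemma, the conclusion holds for almost every parameter.\qed

\subsection{Proof of Theorem \ref{th:free}}

Let $\bar D$ bound $|D_i|$, and let $y_i:=[\lambda\tilde v_b(X_i)]_{\bar D}$. The function $\tilde v_b$ depends on $X_i$ only through $U_i$, so $y_i$ is determined by $(\F_{i-1},U_i)$. For $q\ge2\bar D$, (\ref{eq:huber}) gives
\[
\Gamma_i\ge(c_0/2)(D_i-y_i)^2 .
\]
The variables $(D_i-y_i)^2$ are bounded, and their conditional means are at least $\kappa$. By Chebyshev's inequality for martingales, $n^{-1}\sum_i\Gamma_i\ge c_0\kappa/2-o_p(1)$, uniformly in $\mathcal P$. By (\ref{eq:gain}), the same lower bound holds for $J_n$.

Lemma \ref{l:expand} therefore applies along every sequence in $\mathcal P$. By (\ref{eq:size}), the martingale $\sum_iw_i\varepsilon_i$ has second moment $O(n)$, uniformly.\qed

\subsection{Proof of Proposition \ref{pr:cond}}

\emph{Point 1.} The moment bound follows from the bound on the density. Let $\mathbb W$ be the isonormal Gaussian process on $L_2(\nu)$. A bounded pregaussian class is totally bounded in $L_2(\nu)$, and
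\[
\omega(\delta):=\E\sup\{|\mathbb W(g)-\mathbb W(g')|:g,g'\in\G,\ |g-g'|_*\le\delta\}\to0\quad\text{as }\delta\to0 .
\]
Partition $\G$ into finitely many cells of diameter at most $\delta$. We use the majorizing measure theorem (Talagrand, 1987; 2014, Theorem 2.4.1). It says that each cell has subsets $\mathcal N_k$, $k\ge0$, with $|\mathcal N_k|\le2^{2^k}$, such that
\[
\sum_{k\ge0}2^{k/2}\min_{a\in\mathcal N_k}|g-a|_*\le C\omega(\delta)
\]
for all $g$ in the cell. The constant $C$ is absolute. Let $\A_l$ be the union of these sets over all cells and all $k<l$. Then $\ln|\A_l|\le2^l$ for all large $l$. Hence $\lim_m\gamma_m\le\sqrt2C\omega(\delta)$, and $\delta$ is arbitrary.

For the second claim, let $\epsilon_l$ be the infimum of the radii $\epsilon$ such that $\ln N(\epsilon,\G,|\cdot|_*)\le2^{l-1}$, with centers in $\G$. The finite integral gives $\sum_l2^{l/2}(\epsilon_l-\epsilon_{l+1})<\infty$, hence $\sum_l2^{l/2}\epsilon_l<\infty$. Take $\A_l$ to be the union of minimal $(\epsilon_k+2^{-k})$-nets, $1\le k\le l$.

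\emph{Point 2.} Beta mixing implies ergodicity, and $\bar\beta(k)$ is at most the average of the first $k$ mixing coefficients. In the second case, let $f_i$ be the density of $Z_i$ given $\F_{i-k_0}$. This is a stationary ergodic sequence in a separable $L_1$ space, and its mean is the density of $P$. By the mean ergodic theorem for Bochner integrable variables,
\[
\E\Big\|\frac1k\sum_{i=1}^kf_i-\E f_1\Big\|_{L_1}\to0 .
\]
For $i\ge k_0$, the density of $Z_i$ given $\F_0$ is $\E[f_i|\F_0]$. Jensen's inequality gives $\bar\beta(k)\le k_0/k+o(1)$.

\emph{Point 3.} We show that $\bar\T=\T$. In the first case, measurability with respect to a statistic is preserved by limits in probability, up to null sets.

In the additive case, let $\nu$ be the product measure, and let $v_j\in\Sp$ converge in probability to $v\in L_2(P)$. Passing to a subsequence, the convergence holds $\nu$-a.e. By Fubini's theorem, there is a point $x_0$ with the following properties. First, $v_j(x_0)\to v(x_0)$. Second, for each $k$, the section of $v_j$ through $x_0$ along coordinate $k$ converges $\nu_k$-a.e.\ to the section of $v$, and the latter belongs to $L_2(\nu_k)$.

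The sections of $v_j$ belong to $\T_k$. So does their limit, since $\T_k$ is finite dimensional or all of $L_2(\nu_k)$. Each $v_j$ equals the sum of its $K$ sections minus $(K-1)v_j(x_0)$. This identity passes to the limit, so $v\in\T$.\qed

\end{document}
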